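# Posterior Convergence of Gaussian Process Binary Regression Fails Below a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study probit regression on $[0,1]^d$ under a Gaussian process prior with rational quadratic covariance $(1+A^2|x-y|^2)^{-\beta}$ and a hyperprior on the inverse length scale $A$. Every bounded truth lies in the Kullback–Leibler support of this prior. Nevertheless, for ordinary hyperpriors the posterior can be inconsistent at a generic truth, and we locate the transition. Suppose that $A$ has a tail of order $\exp(-a^\theta)$ and that the truth has exact regularity $s$. If $\beta<d/4$, the posterior is inconsistent for $s<s^*=\min\{d/2-\beta,\ \beta(d/\theta-1)\}$ and contracts at nearly the minimax rate for $s>s^*$. If $\beta>d/4$, it contracts for every $s>0$. Below the threshold, posterior draws of the latent function behave like $\sqrt2$ times the truth plus white noise, while the posterior predictive distribution still converges to the true one. It follows that the tail exponent $d$ of van der Vaart and van Zanten cannot be lowered, even if only consistency is required.

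## 1. Introduction

In nonparametric binary regression, the success probability is commonly modelled by passing a stochastic process through a link function, with a length scale learned from the data. Convergence theorems for such models require that the prior charge Kullback–Leibler (KL) neighbourhoods of the truth, and also that it give little mass to rough functions. Ghosal and Roy (2006) meet the second requirement by restricting the tail of the inverse length scale $A$. Van der Vaart and van Zanten (2009) obtain adaptive rates under a tail of order $\exp(-a^d)$. Chatterjee and Bhattacharya (2020), building on Shalizi (2009), seek a theory for general process priors with far weaker tail conditions, in which the KL divergence rate governs the posterior even when the truth is discontinuous. Behind this work lies a basic question: for a process prior that one would actually use, is the KL property enough?

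Earlier results suggest that it nearly is. For hierarchical step function priors, Diaconis and Freedman (1993) and Coram and Lalley (2006) prove consistency with no tail condition, at every truth except the constant $1/2$. The counterexample of Barron, Schervish and Wasserman (1999) has the KL property, but its prior is built around one particular truth. Walker, Lijoi and Prünster (2005) and Bariletto and Walker (2025) examine what such a failure requires. Natural examples of inconsistency, such as those of Grünwald and van Ommen (2017) and Linero (2026), concern truths outside the KL support.

In this article we show that the answer is no for the rational quadratic kernel, one of the standard covariance functions (Rasmussen and Williams, 2006). For instance, take $d=5$, the kernel $(1+A^2|x-y|^2)^{-1}$, and an inverse gamma prior on the length scale $1/A$. The posterior is then inconsistent at a piecewise smooth truth that jumps across a sphere, and at a generic continuously differentiable truth. It is consistent at every bounded nonzero truth with more than $3/2$ derivatives in $L^2$. We find the corresponding threshold as a function of the dimension, the kernel and the hyperprior, and we identify the limit when convergence fails. We know of no earlier example of a standard prior with full KL support whose posterior is inconsistent at a generic truth.

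Section 2 explains the mechanism. Sections 3 and 4 give the model and the assumptions. Sections 5 and 6 state the main results, Section 7 gives their consequences, and Section 8 concludes. The proofs are in Appendices A–D.

## 2. An outline of the equipartition approach and of what it misses

Let $R_n(p)$ be the likelihood ratio of a success probability $p$ to the true one, $p_0$. The asymptotic equipartition property says that $n^{-1}\log R_n(p)\to-h(p)$ for each $p$, where, for uniform covariates,

$$h(p)=\int\Big\{p_0\log\frac{p_0}{p}+(1-p_0)\log\frac{1-p_0}{1-p}\Big\}\,dx\ \ge\ 2\int(p-p_0)^2\,dx .$$

Under further uniformity conditions, Shalizi (2009) shows that the posterior concentrates where $h$ is nearly minimal. However, a mixture of rapidly oscillating functions can fit binary data well even though each of them has large $h$. The following heuristic shows when such a mixture wins. It is not used in the proofs.

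Resolving a truth of regularity $s$ up to frequency $K$ leaves a bias that costs $nK^{-2s}$ in log marginal likelihood. The prior can resolve these frequencies in two ways.

1. It can take $A\approx K/\log n$. Because the kernel is analytic, this costs about $K^d\log n$.
2. It can make the length scale shorter than the spacing of the covariates. The process then looks like white noise plus a faint long-range field. That field acts as a Sobolev penalty of order $d/2-\beta$ and costs only about $K^d$.

Single binary responses cannot detect the white noise, because $E\Phi(\sqrt2\,t+Z)=\Phi(t)$ for a standard normal $Z$. The second option therefore wins by a logarithmic factor, provided that three conditions hold. The penalty must not saturate, which means $s<d/2-\beta$. The hyperprior must allow the required value $A\approx K^{1+s/\beta}$, which means $s<\beta(d/\theta-1)$. Finally, the roughly $n^2/A^d$ close pairs of covariates, which do detect the noise, must number fewer than $K^d$, which means $\beta<d/4$.

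Van der Vaart and van Zanten (2009) conjectured a logarithmic loss in the rate for their rescaled prior, and Castillo, Kerkyacharian and Picard (2014) proved one for a related heat kernel prior. Here such a loss causes inconsistency.

## 3. Model setup and preliminaries of the binary regression

Let $X_1,X_2,\ldots$ be independent and uniform on $\mathfrak X=[0,1]^d$. Given the covariates, the responses $Y_i$ are independent Bernoulli variables with means $p_0(X_i)$. Here $p_0=\Phi(\eta_0)$ and $\Phi$ is the standard normal distribution function. We write $\mathbf D_n$ for the first $n$ pairs and $P_0$ for the true law.

Fix $\beta>0$. Under the prior $\pi$,

$$A\sim\nu,\qquad \eta\mid A=a\ \sim\ \mathrm{GP}\big(0,\,k_a(x-y)\big),\qquad k_a(x)=(1+a^2|x|^2)^{-\beta},\qquad p=\Phi(\eta).$$

The norm and inner product of $L^2(\mathfrak X)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The posterior is *consistent* if $\pi(\|p-p_0\|>\delta\mid\mathbf D_n)\to0$ in probability for every $\delta>0$.

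We say that the posterior has the *white noise limit* if

$$\pi\Big(\Big|\int\psi(x,\eta(x))\,dx-\int E\psi\big(x,\sqrt2\,\eta_0(x)+Z\big)\,dx\Big|>\delta\ \Big|\ \mathbf D_n\Big)\to0\tag{3.1}$$

in probability, for every $\delta>0$ and every bounded measurable $\psi(x,t)$ that is Lipschitz in $t$, uniformly in $x$. Taking $\psi=(\Phi(t)-p_0(x))^2$ shows that $\|p-p_0\|^2$ then concentrates at

$$\Delta(\eta_0)=\int\operatorname{Var}\Phi\big(\sqrt2\,\eta_0(x)+Z\big)\,dx>0 .$$

So in this case a fixed neighbourhood of the truth loses all its posterior mass.

## 4. Assumptions and their discussion

For $f\in L^2(\mathbb R^d)$ with unitary Fourier transform $\hat f$, put $\mathcal E_f(M)=\int_{|\xi|>M}|\hat f(\xi)|^2d\xi$. A *cutoff* is a smooth function $\chi:\mathbb R^d\to[0,1]$ supported in the interior of $\mathfrak X$.

**Assumption 1.** For some $\theta\in[0,d]$, we have $-\log\nu([a,2a])=a^{\theta+o(1)}$ as $a\to\infty$.

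**Assumption 2.** The function $\eta_0$ is bounded, measurable and not almost everywhere zero.

**Assumption 3.** For some $s>0$ and all large $M$:

1. $\mathcal E_{f_0}(M)\le CM^{-2s}$ for some extension $f_0\in L^2(\mathbb R^d)$ of $\eta_0$;
2. $\mathcal E_{\chi\eta_0}(M)\ge cM^{-2s}$ for some cutoff $\chi$ and some $c>0$.

Assumptions 1 and 2 are in force throughout.

### 4.1 Discussion of the assumptions

Gamma, half-normal, half-Cauchy and log-normal priors on the length scale $1/A$ have $\theta=0$. An inverse gamma prior on $1/A$ has $\theta=1$. A gamma prior on $A^d$ has $\theta=d$.

Assumption 2 excludes $p_0\equiv1/2$, the exceptional truth of Diaconis and Freedman. Assumption 3 is a self-similarity condition. It says that the regularity is exactly $s$ and is visible away from the boundary. Theorem 2 dispenses with self-similarity.

The spectral density of $k_a$ is positive, so the prior has full support in $C(\mathfrak X)$. Hence every bounded $\eta_0$ is in the KL support. If $\theta>0$, splitting according to whether $A\le\sqrt t$ gives

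$$\pi(\|\eta\|_\infty+\|\nabla\eta\|_\infty>t)\le Ce^{-t^c}.$$

The model then satisfies Assumptions 1–5 of Chatterjee and Bhattacharya (2020). It does not satisfy their Assumption 6, which truncates the link.

## 5. Main results on posterior convergence

With the convention $d/0=\infty$, define

$$s^*=\begin{cases}\min\{d/2-\beta,\ \beta(d/\theta-1)\},&\beta<d/4,\\ 0,&\beta>d/4.\end{cases}$$

**Theorem 1.** *Let $\beta\ne d/4$ and let Assumption 3 hold.*

*(a) If $s<s^*$, the posterior has the white noise limit. Moreover, the posterior of $\log A/\log n$ concentrates at $(\beta+s)/\{\beta(2s+d)\}$, which exceeds $1/d$.*

*(b) If $s>s^*$, the posterior is consistent.*

The *Sobolev index* of $\eta_0$ is $\sup\{s:\eta_0\in H^s(\mathfrak X)\}$.

**Theorem 2.** *(a) For any $\beta$, if Assumption 3(1) holds with $s>d/2-\beta$, the posterior is consistent.*

*(b) Let $\beta<d/4$. Suppose that $(1-\chi)\eta_0\in C^\infty(\mathfrak X)$ for some cutoff $\chi$, and that the Sobolev index of $\eta_0$ lies in $(0,s^*)$. Then the posterior has the white noise limit along a subsequence, and is therefore inconsistent.*

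**Theorem 3.** *Let $\beta<d/4$ and $\theta<d$, and let $k$ be an integer with $0\le k<s^*$. The set of $\eta_0$ at which the posterior is consistent is meagre in $C^k(\mathfrak X)$.*

The rational quadratic kernel belongs to the class treated in Theorem 3.1 of van der Vaart and van Zanten (2009). Theorem 3 shows that their tail exponent $d$ cannot be replaced by any smaller number.

## 6. Rate of convergence

Above the threshold, a heavy-tailed hyperprior does not affect the exponent of the rate.

**Theorem 4.** *Under the conditions of Theorem 1(b) or Theorem 2(a), for every $\epsilon>0$,*

$$\pi\big(\|p-p_0\|>n^{-s/(2s+d)+\epsilon}\mid\mathbf D_n\big)\to0\quad\text{in probability.}$$

So as $s$ falls through $s^*$, the posterior passes directly from nearly minimax contraction to inconsistency.

## 7. Consequences of model misspecification

Let $\eta_0=g_1+g_2\mathbf 1_B$. Here $B$ is a closed ball in the interior of $\mathfrak X$, the $g_j$ are smooth, and $g_2$ does not vanish on $\partial B$. This truth is not a possible sample path, but the infimum of $h$ over the model is zero, so the KL rate does not register the misspecification. Assumption 3 holds with $s=1/2$. The posterior is therefore inconsistent whenever $s^*>1/2$. Examples are $(d,\beta,\theta)=(2,\tfrac14,0)$, $(3,\tfrac12,1)$ and $(5,1,1)$.

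### 7.1 Consequences from the subjective Bayesian perspective

A Bayesian who only predicts the next response does not see the failure.

**Theorem 5.** *In both cases of Theorem 1, the predictive probability $\hat p_n(x)=E[p(x)\mid\mathbf D_n]$ satisfies $\|\hat p_n-p_0\|\to0$ in probability.*

Below the threshold the predictions are thus asymptotically correct, but the posterior uncertainty about $p(x)$ does not vanish.

### 7.2 Comparison with Poisson regression

The failure cannot occur for Poisson responses with mean function $\lambda$. The bounded statistic

$$(-1)^Y-2e^{-\lambda_0(X)}\mathbf 1\{Y=0\}+e^{-2\lambda_0(X)}$$

has expectation $\|e^{-\lambda}-e^{-\lambda_0}\|^2$. By the theorem of Schwartz (1965), the KL property alone gives consistency in this metric.

## 8. Conclusion and future work

Even for a standard Gaussian process prior, the KL divergence rate does not decide posterior convergence in binary regression. A smooth and a noisy explanation of the data tie on the exponential scale, and a logarithmic factor can favour the noisy one.

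Our results leave open the borderline cases $s=s^*$ and $\beta=d/4$, apart from what Theorem 2(a) covers. The proofs use the probit link and a fixed prior variance. We expect, but have not proved, that a suitable hyperprior allowing the variance to approach zero restores consistency. The results are asymptotic and say nothing about the sample size at which the transition becomes visible.

# Appendix

## A. Notation and standard tools

Put $L=\log n$ and $\gamma=d/2-\beta$. The positive constants $c,C$ may change from line to line and do not depend on $n$, $a$ or $N$. "With high probability" (w.h.p.) means with $P_0$-probability tending to one. We write $\pi_a$ for the prior given $A=a$, and

$$I_n(B)=\int_BR_n\,d\pi,\qquad I_n=\int R_n\,d\pi .$$

Thus $\pi(B\mid\mathbf D_n)=I_n(B)/I_n$ and $E_0I_n(B)=\pi(B)$.

We take $K=n^{1/(2s+d)}$. Lemmas 3–5, 8(b) and 9 use only $K=n^{1/(2s+d)+o(1)}$ and hold along subsequences, which is needed for Theorem 2(b). For $\beta<d/2$, define $a_n$ by

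$$a_n^{2\beta}K^{2\gamma}=n,\qquad\text{so that}\qquad a_n=K^{1+s/\beta+o(1)} .$$

The function $f_0^K$ is the part of $f_0$ with frequencies $|\xi|\le K$. For an integer $N$, the operator $\Pi_N$ averages over the $N^d$ congruent subcubes of $\mathfrak X$.

### A.1 Gaussian facts

A stationary covariance $k$ has spectral density $S$ if $k(x)=(2\pi)^{-d}\int e^{i\xi\cdot x}S(\xi)d\xi$. The restriction of a function $g$ to $\mathfrak X$ then has squared reproducing kernel Hilbert space (RKHS) norm at most $\int|\hat g|^2/S$.

Let $G$ be a centred Gaussian element of $L^2(\mathfrak X)$, with covariance operator $\mathsf K$ and RKHS $\mathbb H$. We use three known facts.

**(G1)** If $F$ is 1-Lipschitz on $L^2(\mathfrak X)$, then $P(F(G)-EF(G)>t)\le\exp(-t^2/2\|\mathsf K\|_{\rm op})$. For stationary $G$, the norm $\|\mathsf K\|_{\rm op}$ is bounded by both $\sup S$ and $\int_{[-1,1]^d}|k|$.

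**(G2)** For $t>0$ and $f\in L^2(\mathfrak X)$,

$$Ee^{-t\|G-f\|^2}=\det(I+2t\mathsf K)^{-1/2}\exp\Big(-\inf_{g\in\mathbb H}\big\{t\|g-f\|^2+\tfrac12\|g\|_{\mathbb H}^2\big\}\Big).$$

**(G3)** If the spectral measure of a centred stationary Gaussian field $W$ has an exponential moment, then for $a\ge1$ and small $r$,

$$-\log P\Big(\sup_{x\in\mathfrak X}|W(ax)|\le r\Big)\le Ca^d\log^{d+1}(a/r).$$

The first is Gaussian concentration, and the second follows by diagonalizing $\mathsf K$. The third is Lemma 4.6 of van der Vaart and van Zanten (2009).

### A.2 Splitting the kernel

The kernel is a scale mixture of squared exponential kernels:

$$k_a(x)=\int_0^\infty e^{-t^2|x|^2}m_a(dt),\qquad m_a(dt)=\frac{2}{\Gamma(\beta)}a^{-2\beta}t^{2\beta-1}e^{-t^2/a^2}dt .$$

The component $t$ has spectral density $\pi^{d/2}t^{-d}e^{-|\xi|^2/4t^2}$. Hence the spectral density $S_a$ of $k_a$ satisfies

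$$S_a(\xi)\ge ca^{-d}e^{-C|\xi|/a},\qquad\int e^{c|\xi|/a}S_a(\xi)\,d\xi\le C.\tag{A.1}$$

For the lower bound, keep only $t^2\asymp a^2+a|\xi|$. For the upper bound, integrate first in $\xi$.

Given $A=a$ and $N\ge1$, we *split at $N$* by writing $\eta=U+V$. The fields $U$ and $V$ are independent and collect the components $t\le N$ and $t>N$ respectively. We enlarge the prior space to carry them. Put $v=\operatorname{Var}V(x)$ and

$$\Lambda=a^{2\beta}N^{2\gamma}=N^d(a/N)^{2\beta},\qquad \bar p=E[p\mid A,U]=\Phi\big(U/\sqrt{1+v}\big).$$

The mixture formula gives

$$1-v\le C(N/a)^{2\beta},\qquad\int e^{c|\xi|/N}S_U(\xi)\,d\xi\le C.\tag{A.2}$$

Keeping only $t\in[\tfrac12\max(1,|\xi|),\max(1,|\xi|)]$ gives

$$S_U(\xi)\ge ca^{-2\beta}(1+|\xi|)^{-2\gamma}\qquad(|\xi|\le N\le a).\tag{A.3}$$

Finally, $0\le k_V(x)\le e^{-N^2|x|^2/2}k_a(x/\sqrt2)\le C(a|x|)^{-2\beta}e^{-N^2|x|^2/2}$. Therefore

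$$\int k_V\le\frac C\Lambda\quad\text{if }\beta<d/2,\qquad\qquad\int k_V^2\le\frac{CN^d}{\Lambda^2}\quad\text{if }\beta<d/4.\tag{A.4}$$

### A.3 Sieves

For $1\le N\le n^{1/d}$ and a large constant $C_0$, let

$$\mathcal G_N=\big\{f:\ \|\partial^\alpha f\|_\infty\le n^3|\alpha|!\,(C_0N)^{|\alpha|}\text{ for all }\alpha\big\}.$$

Partition $\mathfrak X$ into cubes of side $1/\lceil2dC_0N\rceil$, called *cells*. Let $\mathcal V_N$ be the space of functions that are, on each cell, polynomials of degree less than $\ell=\lceil7L\rceil$ in each variable. Its dimension is of order $(NL)^d$.

**Lemma 1.** *Let $n$ be large. With $\pi_a$-probability at least $1-e^{-n}$, we have $U\in\mathcal G_N$. The same holds for $\eta$ if $a\le N$. Every $f\in\mathcal G_N$ is uniformly within $1/(2n)$ of $\mathcal V_N$. The set $\mathcal G_N$ has a uniform $1/n$-net of log-cardinality at most $CN^dL^{d+1}$.*

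*Proof.* Let $f$ be either field. By (A.1) or (A.2), $\partial^\alpha f(x)$ has standard deviation at most $\sigma_\alpha=C|\alpha|!(CN)^{|\alpha|}$. Jensen's inequality gives $E\exp(\|\partial^\alpha f\|^2/4\sigma_\alpha^2)\le\sqrt2$. So, with probability at least $1-e^{-n}$, we have $\|\partial^\alpha f\|\le n2^{|\alpha|}\sigma_\alpha$ for all $\alpha$. The inequalities $\|g\|_\infty\le\sum_{\alpha\in\{0,1\}^d}\|\partial^\alpha g\|$ and $N^d\le n$ then give $f\in\mathcal G_N$.

On a cell, the Taylor remainder of order $\ell$ is at most $n^32^{-\ell}\le1/(2n)$. A volume bound in $\mathcal V_N$ gives the net. ∎

**Lemma 2.** *Let Assumption 3(2) hold and let $n^c\le N\le n^{1/d}$. Then*

$$\inf_{f\in\mathcal G_N}\|\Phi(f)-p_0\|\ge N^{-s}n^{-o(1)}.$$

*Proof.* Fix $\epsilon>0$ and a large integer $m$. Let $f\in\mathcal G_N$ and $r=\|\Phi(f)-p_0\|$. On a cell $Q$, apply the Landau–Kolmogorov interpolation inequality between order $0$ and an order exceeding $\max(m,3/\epsilon)$. This gives

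$$\sup_Q|\partial^\alpha f|\le C(Nn^\epsilon)^{|\alpha|}\big(1+\sup_Q|f|\big),\qquad|\alpha|\le m.$$

Call $Q$ *wild* if $\sup_Q|f|>2\|\eta_0\|_\infty+2$. By the gradient bound, $|f|>\|\eta_0\|_\infty+1$ on a fraction at least $cn^{-d\epsilon}$ of a wild cell, and there $|\Phi(f)-p_0|\ge c$. So the wild cells have total volume at most $Cn^{d\epsilon}r^2$. On all other cells, $|f-\eta_0|\le C|\Phi(f)-p_0|$.

Put $M=Nn^{2\epsilon}$, and let $D_y^m$ be the $m$th finite difference with step $|y|\le1/M$. If the segment $[x,x+my]$ meets no wild cell, then $|D_y^m(\chi f)(x)|\le Cn^{-m\epsilon}$. The remaining points $x$ have volume at most $Cn^{d\epsilon}r^2$, and $D_y^m(\chi\eta_0)$ is bounded there. Hence

$$\int_{\mathbb R^d}|D_y^m(\chi\eta_0)|^2\le Cn^{d\epsilon}r^2+Cn^{-2m\epsilon}.$$

By Plancherel's theorem, the average of the left side over $|y|\le1/M$ is at least $c\,\mathcal E_{\chi\eta_0}(M)\ge cN^{-2s}n^{-4s\epsilon}$. For large $m$ this yields $r^2\ge cN^{-2s}n^{-(4s+d)\epsilon}$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

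## B. Negligible sets

Call a sequence of sets $B_n$ *negligible* if, for some $c>0$, $I_n(B_n)\le\exp(-K^dn^c)$ w.h.p. Finite unions of negligible sets are negligible. By Markov's inequality, so are sets of prior mass at most $\exp(-K^dn^c)$. This includes sets of prior mass $e^{-n}$.

We also use the following testing principle. Suppose that an event $\Omega_n$ holds w.h.p. and that $P_p(\Omega_n)\le\exp(-K^dn^c)$ for all $p\in B_n$. Then $B_n$ is negligible, because $E_0[\mathbf 1_{\Omega_n}R_n(p)]=P_p(\Omega_n)$.

### B.1 The two possible limits

**Lemma 3.** *Let $\mathcal T$ be a finite set of functions $\phi$ with $|\phi|\le1$ and $\|\phi\|\ge r$. Suppose that $nr^2\ge n^c(K^d+\log|\mathcal T|)$. Then the following set is negligible:*

$$\big\{p:\ \langle\phi,p-p_0\rangle\ge\tfrac12\|\phi\|^2\text{ for some }\phi\in\mathcal T\big\}.$$

*Proof.* Under $P_p$, the statistic $T_\phi=n^{-1}\sum_i\phi(X_i)(Y_i-p_0(X_i))$ has mean $\langle\phi,p-p_0\rangle$. Its summands are bounded by one and have second moment at most $\|\phi\|^2$. By Bernstein's inequality, it deviates from its mean by $\|\phi\|^2/4$ with probability at most $2e^{-cnr^2}$. Apply the testing principle to the event that $T_\phi<\|\phi\|^2/4$ for all $\phi\in\mathcal T$. ∎

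**Lemma 4.** *Suppose that $N\ge1$, $r\le1$ and $nr^2\ge n^c(K^d+N^d)$. The following sets are negligible:*

*(a) $\{A\le N,\ \|p-p_0\|>r\}$;*

*(b) $\{\Lambda r^2\ge n^cK^d,\ \|\bar p-p_0\|>r\}$, when $\beta<d/2$ and $\eta$ is split at $N$.*

*Proof.* For (b), Lemma 1 lets us assume that $U/\sqrt{1+v}\in\mathcal G_N$. Let $f$ be a nearest point of the net, and put $\phi=\Phi(f)-p_0$. If $\|\bar p-p_0\|>r$, then $\|\phi\|\ge r/2$ and $\langle\phi,\bar p-p_0\rangle\ge\frac34\|\phi\|^2$.

Given $(A,U)$, the variable $\langle\phi,p-\bar p\rangle$ is centred and is $\|\phi\|$-Lipschitz in $V$. By (G1) and (A.4), it falls below $-\frac14\|\phi\|^2$ with probability at most $e^{-c\Lambda r^2}$. That event is therefore negligible. Outside it, $\langle\phi,p-p_0\rangle\ge\frac12\|\phi\|^2$, and Lemma 3 applies. Part (a) follows by the same argument with $U=\eta$ and $V=0$. ∎

**Lemma 5.** *Let $\beta<d/2$ and $\epsilon>0$. The intersection of $\{A\ge Kn^\epsilon\}$ with the set in (3.1) is negligible.*

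*Proof.* Split at $N=K$. On $\{A\ge Kn^\epsilon\}$ we have $\Lambda\ge K^dn^{2\beta\epsilon}$, and $v\to1$ uniformly. For any fixed $r$, Lemma 4(b) lets us assume that $\|\bar p-p_0\|\le r$. Since $\eta_0$ is bounded,

$$\min\big\{1,\ |U/\sqrt{1+v}-\eta_0|\big\}\le C|\bar p-p_0|.$$

The conditional mean of $\int\psi(x,\eta(x))dx$ given $(A,U)$ is $\int E\psi(x,U(x)+\sqrt v\,Z)\,dx$. By the display, it is within $Cr+o(1)$ of the limit in (3.1). Choose $r$ with $Cr<\delta/4$. By (G1) and (A.4), a deviation of $\delta/2$ from the conditional mean has probability at most $2e^{-c\Lambda}$. ∎

Let $\mathcal B$ be the event that $\{x:|\eta(x)|>M_0\}$ has volume at most $1/4$. Applying Lemma 5 with $\psi(x,t)=\min\{1,|t|/M_0\}$ and a large constant $M_0$ shows that

$$\{A\ge Kn^\epsilon\}\setminus\mathcal B\quad\text{is negligible.}\tag{B.1}$$

### B.2 An anti-concentration inequality

**Lemma 6.** *For each $M_0$ there are $\delta,c>0$ such that, for all large integers $N$ and all $a\ge N$,*

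$$\pi_a\big(\mathcal B\cap\{\|\Pi_N(p-p_0)\|\le\delta(N/a)^\beta\}\big)\le e^{-cN^d}.$$

*Proof.* Let $b=\lambda N$, where the constant $\lambda\in(0,1/2)$ is chosen below. Write $\eta=\eta_1+\rho G$, where $\rho G$ collects the components $t\in[b,2b]$ and $G$ has unit variance. Then $\rho\asymp(b/a)^\beta$.

Let $\tilde G$ be an independent copy of $G$. Put $\tilde\eta=\eta_1+\rho\tilde G$, $\tilde p=\Phi(\tilde\eta)$ and $W=G-\tilde G$. By Jensen's inequality, the square of the probability in the lemma is at most the probability that both $\eta$ and $\tilde\eta$ belong to the event.

The spectral densities of $W$ and $\partial_jW$ are bounded by $Cb^{-d}$ and $Cb^{2-d}$. So by (G1), outside an event of probability $Ce^{-cb^d}$,

$$\|W\|\le2,\qquad\|\nabla W\|\le C_1b,\qquad\operatorname{vol}\{|W|\ge c_1\}\ge3/4,\tag{B.2}$$

where $C_1$ and $c_1$ depend only on $d$. For the last claim, apply (G1) to $\int\min\{1,(2-|W|/c_1)_+\}$, whose mean is at most $1/8$ for small $c_1$.

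Suppose that (B.2) holds and that both fields belong to the event. We have $(p-\tilde p)W\ge0$ everywhere. On a set of volume at least $1/4$ we also have $|\eta|,|\tilde\eta|\le M_0$ and $|W|\ge c_1$. Hence

$$\langle p-\tilde p,W\rangle\ge\tfrac14\Phi'(M_0)c_1^2\rho .$$

On the other hand, $\|p-\tilde p\|\le2\rho$, and the Poincaré inequality gives $\|W-\Pi_NW\|\le C_1\lambda$. Therefore

$$\langle p-\tilde p,W\rangle\le\|\Pi_N(p-\tilde p)\|\,\|W\|+\|p-\tilde p\|\,\|W-\Pi_NW\|\le4\delta(N/a)^\beta+2C_1\lambda\rho .$$

Choosing first $\lambda$ and then $\delta$ small makes these two bounds incompatible. ∎

### B.3 Location of the length scale

**Lemma 7.** *For all sufficiently small $\epsilon>0$, the following sets are negligible. In (b)–(e), assume $\beta<d/2$.*

*(a) $\{A\ge Kn^\epsilon\}$, if $\beta\ge d/2$.*

*(b) $\{Kn^\epsilon\le A\le a_nn^{-\epsilon}\}$.*

*(c) $\{A\ge a_nn^\epsilon\}$, under Assumption 3(2).*

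*(d) $\{A\ge a_nn^{-\epsilon}\}$, if $s>\gamma$ or $\theta(1+s/\beta)>d$.*

*(e) $\{a_nn^{-\epsilon}\le A\le a_nn^\epsilon\}$, if $\beta>d/4$.*

*Proof of (a) and (d).* If $\theta(1+s/\beta)>d$, Assumption 1 bounds the prior mass in (d) by $\exp(-K^dn^c)$.

For the remaining cases take $\phi=\frac12-p_0$, which is nonzero. Then

$$\langle\phi,p-p_0\rangle=\|\phi\|^2+\langle\phi,p-\tfrac12\rangle,$$

and the last term is centred under $\pi_a$. By (G1), it falls below $-\frac12\|\phi\|^2$ with probability at most $\exp(-c/\int_{[-1,1]^d}k_a)$.

For $\beta\ge d/2$ this bound is at most $\exp(-ca^d/\log a)$, which is negligible on the set in (a). For $\beta<d/2$ it is at most $\exp(-ca^{2\beta})$. Since $a_n^{2\beta}=K^{d+2s-2\gamma}$, it is negligible on the set in (d) when $s>\gamma$. Lemma 3 with $\mathcal T=\{\phi\}$ handles the complementary event.

*Proof of (b).* Take $N=\lceil Kn^{\epsilon'}\rceil$ with $0<\epsilon'<\min(\epsilon,2\beta\epsilon/d)$, and put $r=\delta(Nn^\epsilon/a_n)^\beta$. By (B.1) and Lemma 6, we may assume that $\|\Pi_N(p-p_0)\|>r$.

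Obtain $\phi$ by rounding the values of $\Pi_N(p-p_0)$ towards zero, to multiples of $1/n$. Then $\|\phi\|\ge r/2$ and $\langle\phi,p-p_0\rangle\ge\|\phi\|^2$. There are at most $(2n+1)^{N^d}$ such functions, and

$$nr^2\ge\delta^2n^{2\beta\epsilon}K^d\ge n^cN^d .$$

Lemma 3 now applies.

*Proof of (c).* Split at $N=Kn^{-\epsilon'}$, with $\epsilon'>0$ small and $\gamma\epsilon'<\beta\epsilon$. Then $\Lambda\ge n$ on the set in question. Put $r=K^{-s}n^{s\epsilon'/2}$, so that $nr^2=K^dn^{s\epsilon'}$. By Lemmas 1 and 4(b), outside a negligible set we have $U/\sqrt{1+v}\in\mathcal G_N$ and $\|\bar p-p_0\|\le r=N^{-s}n^{-s\epsilon'/2}$. Lemma 2 shows that this is impossible for large $n$.

*Proof of (e).* Take $N=\lfloor a_nn^{-\epsilon}\rfloor$. By (B.1) and Lemma 6, we may assume that $\|\Pi_N(p-p_0)\|\ge r:=cn^{-2\beta\epsilon}$. We use a coincidence test in the spirit of Paninski (2008).

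Since $d/4<\beta<d/2$, we have $N^d/n\to\infty$ and

$$n^2/N^d\ge K^{d+s(4-d/\beta)}\ge K^dn^{c_2},$$

where $c_2>0$ does not depend on $\epsilon$. Let $J$ be the number of subcubes of side $1/N$ that contain exactly two covariates. Its mean is asymptotic to $n^2/(2N^d)$, and its second factorial moment is asymptotic to the square of its mean. So $J\ge n^2/(4N^d)$ w.h.p.

For each such subcube, form the product of the two residuals $Y_i-(\Pi_Np_0)(X_i)$. Let $T$ be the average of these $J$ products. Given $J$, the subcubes form a simple random sample. Given the subcube containing each covariate, the responses are independent under $P_p$, with means given by $\Pi_Np$.

We may therefore apply the inequalities of Hoeffding (1963), first for independent summands and then for sampling without replacement. They give

$$P_p\Big(\big|T-\|\Pi_N(p-p_0)\|^2\big|\ge r^2/2\ \Big|\ J\Big)\le4e^{-cJr^4}.$$

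For $8\beta\epsilon<c_2$, the testing principle applies to the event $\{J\ge n^2/(4N^d),\ T<r^2/2\}$. ∎

## C. Bounds on the marginal likelihood

We use the following two conditions:

$$\int\min\Big\{1,\frac{1+|\xi|}K\Big\}^{2\gamma}|\hat f_0(\xi)|^2d\xi\le C\frac{K^d}n,\tag{C.1}$$

$$\mathcal E_{\chi\eta_0}\big(KL^{-1/(2d)}\big)\ge L^c\frac{K^d}n\quad\text{for some }c>0.\tag{C.2}$$

Assumption 3 with $s<\gamma$ implies both. For (C.1), sum over dyadic shells and use $K^{-2s}=K^d/n$.

### C.1 Lower bounds

**Lemma 8.** *(a) Under Assumption 3(1), $I_n\ge\exp(-K^dn^\epsilon)$ w.h.p., for every $\epsilon>0$.*

*(b) If $\beta<d/4$, $\theta(1+s/\beta)<d$ and (C.1) holds, then $I_n\ge\exp(-K^d\log L)$ w.h.p.*

*In either case, the posterior probability of a negligible set tends to zero in probability.*

*Proof.* We combine the latent variables of Albert and Chib (1993) with a variational bound of the kind used by Seeger, Kakade and Foster (2008).

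Fix $a$ and a decomposition $\eta=U+V$. Put $\tau=\sqrt{1+v}$ and $I_{n,a}=\int R_n\,d\pi_a$. Condition on the covariates, and write $f(\mathbf X)=(f(X_i))_{i\le n}$. The responses record the signs of a Gaussian vector:

- under the truth, this vector has law $N(\tau\eta_0(\mathbf X),\tau^2I)$;
- under the prior, given $U$, it has law $N(U(\mathbf X),I+\Sigma)$, where $\Sigma_{ij}=k_V(X_i-X_j)$.

The eigenvalues $\lambda_j$ of $(I+\Sigma)/\tau^2$ are at least $1/2$, and this matrix has unit diagonal. So the KL divergence from the first law to the second is at most

$$\tfrac12|(U-\tau\eta_0)(\mathbf X)|^2+\tfrac12\sum_j(\lambda_j^{-1}-1+\log\lambda_j)\le\tfrac12|(U-\tau\eta_0)(\mathbf X)|^2+\sum_{i\ne j}k_V(X_i-X_j)^2 .$$

Here we used $\lambda^{-1}-1+\log\lambda\le2(\lambda-1)^2$ for $\lambda\ge1/2$.

Now let $g$ belong to the RKHS $\mathbb H_U$ of $U$. Under the truth, introduce an independent field with the law of $g+U$ conditioned on $\|U\|\le r$. By the Cameron–Martin formula and symmetry, its KL divergence from the law of $U$ is $\frac12\|g\|_{\mathbb H_U}^2-\log P(\|U\|\le r)$. The chain rule and the data processing inequality give

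$$E_0[-\log I_{n,a}]\le\tfrac12\|g\|^2_{\mathbb H_U}-\log P(\|U\|\le r)+nr^2+n\|g-\tau\eta_0\|^2+n^2\!\int k_V^2.\tag{C.3}$$

In both parts take $g=\tau f_0^K$, so that $n\|g-\tau\eta_0\|^2\le CK^d$.

For (a), take $a\in[K,2K]$, $U=\eta$, $V=0$ and $r=n^{-1/2}$. By (A.1), $\|g\|^2_{\mathbb H_U}\le CK^d$. By (G3), the right side of (C.3) is at most $CK^dL^{d+1}$. Also $-\log\nu([K,2K])\le K^{d+o(1)}$.

For (b), take $a\in[a_n,2a_n]$ and split at $N=K$, so that $\Lambda\asymp n$. Put $r^2=2(1-v)$. Then $P(\|U\|\le r)\ge1/2$ by Markov's inequality. The other terms in (C.3) satisfy:

- $nr^2\le CK^d$, by (A.2);
- $\|g\|^2_{\mathbb H_U}\le CK^d$, by (A.3) and (C.1);
- $n^2\int k_V^2\le CK^d$, by (A.4).

So (C.3) is at most $CK^d$. Also $-\log\nu([a_n,2a_n])\le K^d$ for large $n$.

Jensen's inequality over the relevant interval of values of $a$ bounds $E_0[-\log I_n]$ by $K^dn^{o(1)}$ in case (a) and by $CK^d$ in case (b). Since $E_0(\log I_n)_+\le E_0I_n=1$, the same bounds hold for $E_0(\log I_n)_-$. Markov's inequality completes the proof. ∎

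### C.2 An upper bound for moderate length scales

**Lemma 9.** *Let $\beta<d/2$. Under (C.1) and (C.2) there is $c>0$ such that $I_n(A\le KL)\le\exp(-K^dL^c)$ w.h.p.*

*Proof.* For $a\le KL$, let $N=N(a)$ be the smallest number of the form $2^jK/L$, with $j\ge0$, that is at least $a$. Only $O(\log L)$ values of $N$ occur. The dimension of $\mathcal V_N$ is

$$D\asymp\max(aL,K)^d .$$

By Lemma 1, the set where $\eta\notin\mathcal G_{N(A)}$ is negligible.

*Step 1: an empirical norm bound.* Put $\sigma_i=2Y_i-1$. We claim that w.h.p., for all these $N$,

$$\sum_i(\sigma_ig(X_i))_-^2\ge cn\|g\|^2\qquad\text{for all }g\in\mathcal V_N.\tag{C.4}$$

It suffices to treat $g$ supported on a single cell $Q$, with $\|g\|^2=\operatorname{vol}Q$. Expansion in Legendre polynomials gives $\|g\|_\infty\le\ell^d$. Since $p_0$ is bounded away from $0$ and $1$, each summand has mean at least $c\operatorname{vol}Q$.

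By the Chernoff bound, the sum is below half its mean with probability at most $\exp(-cn\operatorname{vol}Q/\ell^{2d})$. Here $n\operatorname{vol}Q\ge n^c$. A uniform $1/n$-net of these polynomials has log-cardinality at most $CL^{d+1}$, and passing to the net changes the sum by at most $C\ell^d$. A union bound over the net, the cells and $N$ proves (C.4).

*Step 2: a quadratic bound on the likelihood.* The function $\log\Phi$ is concave, and its second derivative is at most $-c$ on $(-\infty,\|\eta_0\|_\infty]$. So, with $u=\eta-\eta_0$,

$$\log R_n\le\sum_ie_iu(X_i)-c\sum_i(\sigma_iu(X_i))_-^2,\qquad e_i=\sigma_i(\log\Phi)'(\sigma_i\eta_0(X_i)).$$

The $e_i$ are bounded and have mean zero given $X_i$.

We have $\|\partial^\alpha f_0^K\|_\infty\le CK^{|\alpha|+d/2}$ and $K/N\le L$. So the Taylor remainder of $f_0^K$ on a cell is at most $CK^{d/2}(L/2)^\ell/\ell!\le1/n$. By (C.1), there is therefore a fixed $g_0\in\mathcal V_N$ such that $w=g_0-\eta_0$ satisfies $n\|w\|^2\le CK^d$.

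For $\eta\in\mathcal G_N$ we can write $u=g+w+u_1$, with $g\in\mathcal V_N$ and $|u_1|\le1/n$. Then

$$\sum_ie_iu(X_i)\le\sqrt n\,\|g\|\,\Xi+\Big|\sum_ie_iw(X_i)\Big|+C,\qquad(\sigma_iu)_-^2\ge\tfrac12(\sigma_ig)_-^2-2w^2-2n^{-2}.$$

Here $\Xi^2=n^{-1}\sum_{j\le D}\big(\sum_ie_ig_j(X_i)\big)^2$ for an orthonormal basis $(g_j)$ of $\mathcal V_N$, so that $E_0\Xi^2\le CD$.

Combine these bounds with (C.4) and complete the square in $\|g\|$. This gives $\log R_n\le-cn\|u\|^2+\Xi'$, where $\Xi'\ge0$ does not depend on $\eta$ and $E_0\Xi'\le CD$. By Markov's inequality and a union bound over $N$, w.h.p.

$$\log R_n\le-cn\|\eta-\eta_0\|^2+D(\log L)^2\qquad\text{for all }N\text{ and all }\eta\in\mathcal G_N.\tag{C.5}$$

*Step 3: integration.* Put $M=KL^{-1/(2d)}$ and let $c_3$ be a small constant. We integrate the exponential of (C.5) by (G2), in two cases.

Suppose first that $aL\le c_3M$, so that $D\asymp K^d$. Let $g$ have squared RKHS norm at most $n$. Then

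$$g(x)=\int e^{i\xi\cdot x}q(\xi)S_a(\xi)\,d\xi\qquad\text{with}\qquad\int|q|^2S_a\le Cn .$$

By Cauchy–Schwarz and (A.1), the frequencies $|\xi|>M/2$ contribute at most $1/n$ to $g$, uniformly, if $c_3$ is small. Let $g_1$ be the contribution of the other frequencies. Minkowski's inequality and the smoothness of $\chi$ give

$$\mathcal E_{\chi g_1}(M)^{1/2}\le C\sqrt n\,\mathcal E_\chi(M/2)^{1/2}\le1/n .$$

Hence $\|g-\eta_0\|\ge\mathcal E_{\chi\eta_0}(M)^{1/2}-2/n$. By (C.2), the infimum in (G2) is at least $cK^dL^c$.

Suppose next that $aL>c_3M$. Consider the span of the functions $\prod_j\sin(\pi k_jx_j)$ with $1\le k_j\le c_4aL$, extended by zero outside $\mathfrak X$. Each $g$ in this span satisfies $\|\nabla g\|\le Cc_4aL\|g\|$. So at least half of its Fourier mass lies in $|\xi|\le2Cc_4aL$.

Since $a^d\le n^{1-c}$, (A.1) gives, for small $c_4$,

$$\langle g,\mathsf Kg\rangle=\int S_a|\hat g|^2\ge ca^{-d}e^{-Cc_4L}\|g\|^2\ge n^{-1+c}\|g\|^2 .$$

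The span has dimension of order $(aL)^d$. The min–max principle therefore yields

$$\log\det(I+2cn\mathsf K)\ge c(aL)^dL\ge cDL^{1/2}.$$

In both cases the exponent in (G2) dominates $D(\log L)^2$, and $\int_{\mathcal G_N}R_n\,d\pi_a\le\exp(-K^dL^c)$ uniformly in $a\le KL$. Integration over $\nu$ completes the proof. ∎

## D. Proofs of the theorems

### D.1 Theorems 1(b), 2(a) and 4

We first show that $\{A\ge Kn^\epsilon\}$ is negligible for small $\epsilon$. This follows from Lemma 7:

- if $\beta\ge d/2$, use part (a);
- if $\beta<d/2$ and either $s>\gamma$ or $\theta(1+s/\beta)>d$, use parts (b) and (d);
- if $d/4<\beta<d/2$ and Assumption 3(2) holds, use parts (b), (c) and (e).

These cases cover the hypotheses of Theorems 1(b) and 2(a). Now apply Lemma 4(a) with $N=Kn^\epsilon$ and $r=K^{-s}n^{d\epsilon}$. It follows that $\{\|p-p_0\|>r\}$ is negligible. Lemma 8(a) finishes the proof. ∎

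### D.2 Theorem 1(a)

We prove the following claim: *if $\beta<d/4$, $\theta(1+s/\beta)<d$, and (C.1) and (C.2) hold, then the posterior has the white noise limit.*

By Lemma 8(b), $I_n\ge\exp(-K^d\log L)$ w.h.p. Lemma 9 then shows that the posterior probability of $\{A\le KL\}$ tends to zero.

Consider next the range $KL<A<Kn^\epsilon$, with $\epsilon$ small. Fix a small $\delta_1>0$. By Lemma 4(a), the part of this range where $\|p-p_0\|>\delta_1$ is negligible. On the other part, $\mathcal B$ holds with $M_0=\|\eta_0\|_\infty+1$. So Lemma 6, with $N=\lfloor a\rfloor$, bounds its prior mass by $e^{-c(KL)^d}$. By Markov's inequality and the lower bound on $I_n$, its posterior probability also tends to zero.

Thus the posterior concentrates on $\{A\ge Kn^\epsilon\}$, and Lemma 5 proves the claim.

The hypotheses of the claim hold under Assumption 3 when $s<s^*$. The statement about $A$ follows from Lemma 7(b) and (c). ∎

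### D.3 Theorem 2(b)

Write $\mathcal E=\mathcal E_{\chi\eta_0}$. Take $f_0$ to be $\chi\eta_0$ plus a smooth compactly supported extension of $(1-\chi)\eta_0$. Choose $0<s_1<s_2<s^*$ strictly on either side of the Sobolev index. Then $M^{2s_1}\mathcal E(M)\to0$, while $M^{2s_2}\mathcal E(M)$ is unbounded.

We use the classical device of Pólya peaks. There are $r_j\to\infty$ such that $r_j$ maximizes $M^{2s_2}\mathcal E(M)$ on $[1,r_j]$. Let $M_j$ maximize $M^{2s_1}\mathcal E(M)$ on $[r_j,\infty)$. Then

$$\mathcal E(M)\le\mathcal E(M_j)\max\big\{(M_j/M)^{2s_1},(M_j/M)^{2s_2}\big\}\qquad(M\ge1),\tag{D.1}$$

and $cM_j^{-2s_2}\le\mathcal E(M_j)\le CM_j^{-2s_1}$.

Choose integers $n=n_j$ such that, with $\lambda=L^{1/(2d)}$ and $K=\lambda M_j$,

$$K^d/n\asymp\lambda^{-2s_1}\mathcal E(M_j).$$

Then (C.2) holds. Since $s_1<s_2<\gamma$, (D.1) bounds the left side of (C.1) by

$$CK^{-2\gamma}+C\sum_{1\le2^k\le K}(2^k/K)^{2\gamma}\mathcal E(2^k)\le C\lambda^{-2s_1}\mathcal E(M_j).$$

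So (C.1) holds as well. Along a further subsequence, $K=n^{1/(2s+d)+o(1)}$ for some $s\in[s_1,s_2]$. The claim of Section D.2 applies along that subsequence. ∎

### D.4 Theorem 3

Define

$$F_n(\eta_0)=E_0\int\big|\,\|p-p_0\|^2-\Delta(\eta_0)\big|\ \pi(dp\mid\mathbf D_n).$$

Each $F_n$ is continuous on $C^k(\mathfrak X)$, so $\{\liminf_nF_n=0\}$ is a $G_\delta$ set. The posterior is inconsistent at each of its points, because $\Delta>0$.

Fix $s\in(k,s^*)$ and a nonzero cutoff $\chi_1$. The functions

$$g(x)+t\,\chi_1(x)\sum_{j\ge1}2^{-js}\cos(2^jx_1),\qquad g\in C^\infty(\mathfrak X),\quad t\ne0,$$

are dense in $C^k(\mathfrak X)$. They are smooth near the boundary and have Sobolev index $s$. By Theorem 2(b) they belong to the $G_\delta$ set, whose complement is therefore meagre. ∎

### D.5 Theorem 5

In case (b) of Theorem 1, the result follows from consistency.

In case (a), split at $N=Kn^{\epsilon'}$ with $\epsilon'>0$ small, and take $0<\epsilon<\gamma\epsilon'/\beta$. The posterior concentrates on $\{A\ge a_nn^{-\epsilon}\}$, and on that set $\Lambda\ge n^{1+c}$. With $\phi=\hat p_n-p_0$,

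$$\|\hat p_n-p_0\|^2=E[\langle\phi,\bar p-p_0\rangle\mid\mathbf D_n]+E[\langle\phi,p-\bar p\rangle\mid\mathbf D_n].$$

The first term tends to zero in probability by Lemma 4(b).

For the second term, (G1) and (A.4) give, for every fixed function $\phi$ with $|\phi|\le1$,

$$\pi\big(A\ge a_nn^{-\epsilon},\ \langle\phi,p-\bar p\rangle>\delta\big)\le\exp(-c\delta^2n^{1+c}).$$

Since $p_0$ is bounded away from $0$ and $1$, we have $R_n\le e^{Cn}$. So by Lemma 8, the posterior density $R_n/I_n$ is at most $e^{Cn}$ w.h.p. The posterior probability of the displayed event therefore tends to zero uniformly in $\phi$. In particular this holds for our data-dependent choice of $\phi$. Since $\delta$ is arbitrary, the theorem follows. ∎
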